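# Sharp Rank Bounds for Smooth Eikonal Tensor Functions via Ray Transport and Hyperdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor functions reconstruct surfaces from point clouds with an eikonal loss, which pushes the gradient norm toward one. Cheng et al. train a CP-based function in this way and prune it with a variational Schatten-$p$ penalty. We determine, up to constants, how few components can remain. Fix a dimension $D\ge2$. Consider a function that vanishes on a nonempty compact subset of the unit ball and, on an outer band of fixed width, is positive, continuously differentiable, and has gradient norm within $\eta$ of one. We prove that its rank is $\Omega(\log(1/\eta))$, whatever the shape. The bound holds for slice rank, so it covers the CP, Tucker, tensor-train and vector-matrix formats. It also holds for nonsmooth low-rank functions that approximate such a function within $\eta$ in $L^1$. On a band of width $\tau\ge1$ and for small $\eta$, the least CP rank over all shapes is $\Theta(\log(1+\tau)\log(1/\eta))$. On a thin band, the least integrated eikonal loss at large rank $R$ and large Hessian bound $L$ is $\exp(-\Theta(R+\log L))$. The matching constructions are explicit. The proof shrinks the surface to a point along its normal rays, while a hyperdeterminant of Gaussian averages varies holomorphically.

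## I. Introduction

Tensor functions describe data beyond a grid by combining a few functions of single coordinates. The CP-Pruner of Cheng et al. [1] uses the form
$$s(x)=\sum_{l=1}^R f_l^{(1)}(x_1)\cdots f_l^{(D)}(x_D),$$
computes the factors with neural networks, and removes redundant terms with a variational Schatten-$p$ penalty. For point cloud upsampling it treats $s$ as a signed distance function (SDF) and, following [2], includes the eikonal loss
$$\int \big|\,|\nabla s|^2-1\,\big|\,dx. \tag{1}$$
The experiments in [1] find sparse CP weights and stable results over a range of $R$. They leave open how much further the pruning can go.

Describing the surface alone costs little, since a sphere is the zero set of a function of CP rank $D$. Solving the eikonal equation alone also costs little, since affine functions solve it. We study the cost of doing both. The difficulty is that the model chooses its own surface. A lower bound for one SDF, or for the worst member of a smoothness class, does not exclude a well-chosen shape with a much cheaper representation. Counting parameters does not help either, because the factors are arbitrary functions.

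We show that no bounded shape beats the sphere by more than a constant factor in rank. Our contributions are as follows, with constants depending on $D$ and, for a fixed band, on its width.

- On a fixed outer band, every $C^1$ model of slice rank $R$ for a set in the unit ball has maximum eikonal residual at least $e^{-CR}$. The same bound holds for the $L^1$ error of any rank-$R$ approximation to a distance function that is $C^1$ on the band.
- On a band of width $\tau\ge1$, the least CP rank of a $C^1$ model with small maximum residual $\eta$ is $\Theta(\log(1+\tau)\log(1/\eta))$.
- With Hessian at most $L$, the least value of (1) on a thin band is $\exp(-\Theta(R+\log L))$ for large $R$ and $L$.

These limits hold for every choice of factor networks, regularizers and optimizer that yields a model in the stated classes.

## II. RELATED WORK

### A. Tensor-based Distance Representations

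Eikonal training of implicit surfaces was developed in [3], [4]. Tucker-based and CP-based tensor functions use it in [2] and [1], and F-INR [5] compares several tensor formats on SDFs experimentally. The vector-matrix (VM) format comes from TensoRF [6], and TensoSDF [7] combines it with a nonlinear decoder. The theory in [1] bounds unfolding quasi-norms and the excess risk of completion. It does not treat the eikonal term.

### B. Rank Bounds for Multivariate Functions

Exponential sums give efficient separated approximations of radial kernels [8], [9]. Products of two logarithms are familiar from this work and from matrices with displacement structure [10]. Our sphere construction is an instance of these methods. Lower bounds are known for worst cases in function classes [11], [12], and FUTON [13] relates the rank of an edge to its orientation and sharpness. We know of no earlier quantitative rank bound that holds for every approximate eikonal solution around every bounded shape.

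### C. Analytic and Algebraic Tools

Lemma 1 perturbs the classical comparison with cones behind the $C^{1,1}$ regularity of eikonal solutions; see [14]. We choose a base point by Jensen's contact-set argument [15]. Integrating a Gaussian along a complex deformation, together with its Jacobian, is a device of Baouendi and Treves [16]. The link between small slice rank and instability is from [17], and the hyperdeterminant is from [18], [19]. What is new is the use of these tools to carry a rank bound from the cone $|x|$ to an unknown surface.

## III. THE PROPOSED BOUNDS

### A. Preliminaries

Table I lists the notation. Throughout, $D\ge2$ and $Z$ is a nonempty compact subset of the closed unit ball of $\mathbb R^D$.

**Table I. Notation.**

| Notation | Explanation |
|---|---|
| $B(z,\rho)$ | open Euclidean ball |
| $d_Z$ | distance to $Z$ |
| $x_{-d}$ | the vector $x$ without coordinate $d$ |
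| $\Vert\mathcal A\Vert_F$ | Frobenius norm |
| $c,C$ | positive constants that may change between lines |

**Definition 1.** A function has *slice rank* at most $R$ if it equals $\sum_{l=1}^R f_l(x_{d_l})\,g_l(x_{-d_l})$ with locally bounded Borel factors. It has *mode-1 rank* at most $R$ if all $d_l$ can be taken equal to $1$. The same definitions apply to finite tensors.

Slice rank is at most mode-1 rank, which is at most CP rank. Mode-1 rank is also bounded by the first Tucker rank and the first tensor-train rank. A VM model with $R$ terms has slice rank at most $R$.

**Definition 2.** The *outer band* $N_\tau(Z)$ consists of the points of the unbounded component of $\mathbb R^D\setminus Z$ with $d_Z<\tau$. An *$\eta$-distance* on $N_\tau(Z)$ is a positive $C^1$ function $u$ on this set that tends to $0$ at $Z$ and satisfies $\big||\nabla u|-1\big|\le\eta$.

For example, $d_Z$ is a $0$-distance if $Z$ is convex, or if $Z$ is a closed $C^2$ hypersurface and $\tau$ is below its reach. A $C^1$ model that vanishes on $Z$ and is positive on the band is an $\eta$-distance, with $\eta$ its maximum residual there.

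### B. Rank Bound near a Surface

**Theorem 1.** *For every $D\ge2$ and $\tau>0$ there is $C=C(D,\tau)$ with the following property. For every $Z$, every $\eta$-distance $u$ on $N_\tau(Z)$, and every $s$ of slice rank at most $R$, where $R\ge1$,*
$$\eta+\|s-u\|_{L^1(N_\tau(Z))}\ \ge\ e^{-CR}. \tag{2}$$
*For the unit sphere and all large $R$, a function $s$ of CP rank at most $R$ makes the left side at most $e^{-cR}$, both with $u=s$ and with $u=d_Z$.*

Taking $u=s$ bounds the residual of a smooth model from below. Taking $u=d_Z$ bounds the error of any model, including one with ReLU factors. The constant is the same for all shapes, and no analyticity is assumed.

The proof uses the rescaled functions $t\,u(x/t)$, which shrink the surface to a point as $t\to0$. They need not be analytic in $t$, and for small $t$ they involve points outside the band. However, their Gaussian averages can be written, up to tiny errors, as integrals over the normal rays. These integrals are holomorphic in $t$, and at $t=0$ they give averages of $|x|$. Low rank would make their hyperdeterminant very small near $t=1$, and hence too small at $t=0$. All lower bounds are proved in the supplementary material below.

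### C. Rank Bound on Large Domains

The loss in [1] is posed on all of space, so we next let the band grow.

**Theorem 2.** *There are $c,C,\eta_0>0$, depending only on $D$, such that the following holds for $\tau\ge1$ and $0<\eta\le\eta_0$. If an $\eta$-distance on $N_\tau(Z)$ agrees there with a function of mode-1 rank at most $R$, then*
$$R\ \ge\ c\,\log(1+\tau)\log(1/\eta).$$
*The unit sphere has an $\eta$-distance of CP rank at most $C\log(1+\tau)\log(1/\eta)$.*

Thus every doubling of the domain costs order $\log(1/\eta)$ components. In particular, no model of finite CP or Tucker rank is an $\eta_0$-distance on the whole exterior of a bounded shape.

### D. Bound for the Integrated Loss

Fix $0<\tau\le1/2$. Consider pairs $(Z,s)$ in which $s$ vanishes on $Z$, is positive on $N_\tau(Z)$, and is $C^2$ with $\|\nabla^2s\|\le L$ on $\{d_Z<\tau\}$. Let $\mathcal E(R,L)$ be the infimum of (1), integrated over $\{d_Z<\tau\}$, among such pairs with $s$ of rank at most $R$.

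**Corollary 1.** *For either CP rank or slice rank, and for $R,L\ge C(D,\tau)$,*
$$e^{-CR}L^{-D}\ \le\ \mathcal E(R,L)\ \le\ C\min\{e^{-cR},L^{-1}\}.$$

Hence $\log(1/\mathcal E)=\Theta(R+\log L)$. A model can lower the loss by adding components or by forming sharper creases, and it must do one of the two.

## IV. Matching Constructions

### A. The Sphere

Let $T=(2+\tau)^2$ and let $m\ge1$ be an integer. We discretize
$$t^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-\lambda t}\lambda^{-1/2}d\lambda,\qquad t\in[1/8,T].$$
Put $a_j=2^jm/T$ for $0\le j\le J=\lceil\log_2(8T)\rceil$. Discarding $\lambda>a_J$ costs at most $e^{-m}t^{-1/2}$.

On $[0,a_0]$ and on each $[a_j,2a_j]$ with $j<J$, use the $4m$-point Gauss rule for the measure $\lambda^{-1/2}d\lambda$. Its error is at most twice the mass of the interval times the error of any polynomial approximation of degree below $8m$. On $[0,a_0]$, the Taylor remainder of $e^{-\lambda t}$ is at most $m^{8m}/(8m)!\le e^{-8m}$, and the mass is at most $2\sqrt{m/t}$. On $[a,2a]$, the remainder about the midpoint is at most
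$$e^{-at}\frac{(at/2)^{8m}}{(8m)!}\le(2/3)^{8m}e^{-at/4},$$
and the mass is at most $2\sqrt a$.

Since $\sum_j\sqrt{a_j}\,e^{-a_jt/4}\le Ct^{-1/2}$, we obtain a sum $q(t)=\sum_l\omega_le^{-\lambda_lt}$ with $O(m\log T)$ terms, positive $\omega_l,\lambda_l$, and $|\sqrt t\,q(t)-1|\le Ce^{-m}$. Define
$$s(x)=\frac12\int_1^{|x|^2}q(t)\,dt=\sum_l\frac{\omega_l}{2\lambda_l}\Big(e^{-\lambda_l}-\prod_{d=1}^De^{-\lambda_lx_d^2}\Big).$$
This function has CP rank $O(m\log T)$, vanishes on the unit sphere, and is positive outside it. Its gradient is $q(|x|^2)x$, so its residual is at most $Ce^{-m}$ for $1/2\le|x|\le1+\tau$. Integrating along radii gives $|s-d_Z|\le C\tau e^{-m}$ on the outer band. Also $|q'(t)|\le2q(t/2)/t$, so the Hessian is bounded for $1/2\le|x|\le3/2$, uniformly in $m$.

This proves the upper bounds in both theorems and the term $e^{-cR}$ in Corollary 1.

### B. The Rounded Octahedron

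For $L>D$, let
$$s(x)=D^{-1/2}\Big(\sum_{d=1}^D\sqrt{x_d^2+L^{-2}}-1\Big).$$
Its CP rank is at most $D$, its Hessian is at most $L$, and its zero set is a closed convex surface in the unit ball. Moreover,
$$1-|\nabla s|^2=\frac1D\sum_d\frac1{1+L^2x_d^2},$$
whose integral over $[-2,2]^D$ is at most $C/L$. This gives the remaining upper bound in Corollary 1.

## V. DISCUSSIONS

### A. Influence of the Schatten-$p$ Penalty

Let $0<p\le1$ and $\tau\le1$, and suppose that a CP model $s$ is an $\eta$-distance on $N_\tau(Z)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the $L^2([-2,2]^D)$ norms of its terms, and put $P=\sum_l\lambda_l^p$. By the arithmetic-geometric mean inequality, the variational penalty of [1], taken with $L^2$ norms, is at least $P$.

For $R=\lceil eP\rceil$ we have $\sum_{l>R}\lambda_l\le P\lambda_R^{1-p}\le Pe^{1-1/p}$. Applying (2) to the first $R$ terms gives $\eta+CPe^{1-1/p}\ge e^{-CR}$. Therefore
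$$P+1\ \ge\ c\min\{1/p,\ \log(1/\eta)\}.$$
So when $p$ is small, as recommended in [1], an accurate model must pay a large penalty.

### B. Influence of Smoothness

Letting $L\to\infty$ in Section IV-B gives a function of CP rank $D$ with a closed zero set and $|\nabla s|=1$ almost everywhere. The $C^1$ assumption on $u$ therefore cannot be replaced by Lipschitz continuity.

### C. Influence of the Format

Theorem 1 shows that replacing CP by Tucker, tensor-train or VM terms saves at most a constant factor on the best shape. Particular shapes may need much higher rank. We have not proved Theorem 2 for VM models. Models with a nonlinear decoder, as in [7], are outside our results, and they can escape the bounds: $|x|$ is the square root of a function of CP rank $D$. Finally, the constant in Theorem 1 comes from compactness and is not explicit.

## VI. Conclusion

We determined the order of the least rank at which a smooth tensor function can approximately solve the eikonal equation outside a bounded shape. It is logarithmic in the accuracy on a fixed band, and for CP models it is a product of two logarithms on a growing band. The sphere attains both orders. These bounds limit how far pruning can go in the point cloud model of [1].

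## Supplementary Material

### A. Approximate Rays

**Lemma 1.** *Let $u$ be $C^1$ on an open set $O$, with $\big||\nabla u|-1\big|\le\eta$ and $0<\eta<1$.*

*(a) Every closed ball $\bar B(z,\rho)\subset O$ contains points $z^\pm$ with $\pm(u(z^\pm)-u(z))\ge(1-\eta)\rho$.*

*(b) If $u$ is an $\eta$-distance on $N_\tau(Z)$, then $|u-d_Z|\le\eta\,d_Z$ at the points of the band where $d_Z\le\tau/2$.*

*(c) Suppose $B(z_*,8\rho)\subset O$, and put $\delta=\eta^{1/4}$. There is a smooth $w$ such that, for $z\in\bar B(z_*,\rho)$ and $|\alpha|\le\rho$,*
$$|w(z)-u(z)|\le C\rho\delta,\qquad \big||\nabla w(z)|-1\big|\le C\delta,\qquad\|\nabla^2w(z)\|\le C/\rho,$$
$$|u(z+\alpha\nabla w(z))-w(z)-\alpha|\le C\rho\delta. \tag{3}$$

*Proof.* (a) Follow a solution of $\dot z=\pm\nabla u/|\nabla u|$ for time $\rho$. One exists by Peano's theorem.

(b) The ball $B(z,d_Z(z))$ lies in the band. Integrating along a segment to a nearest point of $Z$ gives the upper bound. Part (a) and the positivity of $u$ give the lower bound.

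(c) Rescale so that $\rho=1$, and apply (a) to $\bar B(z,4)$. Since $u$ is $(1+\eta)$-Lipschitz on $B(z_*,8)$, we have $|z^+-z^-|\ge8(1-\eta)/(1+\eta)$. The parallelogram law then gives $z^\pm=z\pm4v+O(\delta^2)$ for a unit vector $v$. For $|h|\le2$, the Lipschitz bound from $z^\pm$ yields
$$4-|h-4v|-C\delta^2\ \le\ u(z+h)-u(z)\ \le\ |h+4v|-4+C\delta^2.$$
Writing $h^\perp$ for the part of $h$ orthogonal to $v$, we obtain
$$|u(z+h)-u(z)-\langle v,h\rangle|\le|h^\perp|^2/4+C\delta^2. \tag{4}$$
Let $w$ be the convolution of $u$ with a standard mollifier of radius $\delta$. By (4), $u$ is within $C\delta^2$ of an affine function on $B(z,\delta)$. Hence $w(z)=u(z)+O(\delta^2)$, $\nabla w(z)=v+O(\delta)$ and $\nabla^2w(z)=O(1)$. Finally, (4) with $h=\alpha v$ gives (3). ∎

### B. Hyperdeterminants

A *boundary format of side $K$* is $n_1\times\cdots\times n_{D'}$ with $D'\ge2$, $n_1=\dots=n_{D'-1}=K$ and $n_{D'}=(D'-1)(K-1)+1$. We use the following facts from [18, Ch. 14, Thm. 3.3] and [19, Sec. 3].

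- The hyperdeterminant $\operatorname{Det}\mathcal A$ is the determinant of an $M\times M$ matrix, with $M$ depending only on the format. In monomial bases, each column lists the entries of one last-mode slice of $\mathcal A$, padded with zeros.
- It vanishes exactly when $\mathcal A(v_1,\dots,v_{D'-1},\cdot)=0$ for some nonzero complex vectors $v_d$.
- Applying a matrix $g_d$ in mode $d$ multiplies it by $(\det g_d)^{M/n_d}$.

For $D'=2$ it is the usual determinant. Put $\nu(\mathcal A)=|\operatorname{Det}\mathcal A|^{1/M}$. Hadamard's inequality gives $\nu(\mathcal A)\le\|\mathcal A\|_F$.

**Lemma 2.** *If $\mathcal A_0$ has slice rank at most $K/2$, then $\nu(\mathcal A)^2\le4\|\mathcal A\|_F\|\mathcal A-\mathcal A_0\|_F$.*

*Proof.* There are orthogonal projectors $P_d$, with coranks summing to at most $K/2$, whose tensor product annihilates $\mathcal A_0$. For $0<\epsilon\le1$, apply $g_d=P_d+\epsilon(I-P_d)$ in each mode. Since $n_d\ge K$,
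$$\sqrt\epsilon\,\nu(\mathcal A)\le\nu(g\mathcal A)\le\|\mathcal A-\mathcal A_0\|_F+\epsilon\|\mathcal A\|_F.$$
Optimize over $\epsilon$. If $\|\mathcal A-\mathcal A_0\|_F\ge\|\mathcal A\|_F$, use Hadamard's bound instead. ∎

### C. The Smoothed Cone

From now on, $r\in(0,1/2]$ is small, $k\ge1$ is an integer, and
$$\beta=k/r^2,\qquad G(y)=(\beta/\pi)^{D/2}\exp\Big(-\beta\sum_dy_d^2\Big),\qquad y\in\mathbb C^D.$$
Constants do not depend on $r$ or $k$. Call a quantity *moderate* if its modulus is at most $r^{-Ck}$, and *negligible* if it is at most $r^{-Ck}e^{-c\beta}$.

Fixed powers of $\beta$ are moderate, and a moderate quantity times a negligible one is negligible. For any $C'$, a negligible quantity is less than $r^{C'k}/2$ once $r$ is below a threshold independent of $k$. We always take $r$ below the finitely many thresholds that arise.

Define $\Psi$ by $\Psi(|\zeta|^2)=\int_{\mathbb R^D}|y|\,G(y-\zeta)\,dy$ for $\zeta\in\mathbb R^D$.

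**Lemma 3.** *Let $X_0,\dots,X_{n-1}\ge c$ be distinct. Suppose that $n$, all $X_i$, and all products*
$$\Pi_i=\prod_{j\ne i}\frac{X_i+X_j}{|X_i-X_j|}$$
*are moderate. Then $H=(\Psi(X_i+X_j))_{i,j}$ satisfies $|\det H|^{1/n}\ge r^{Ck}$.*

*Proof.* Insert $|y|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda|y|^2})\lambda^{-3/2}d\lambda$, integrate in $y$, and substitute $\mu=\lambda\beta/(\lambda+\beta)$. For real $a$ with $\sum_ia_i=0$, this gives
$$-a^THa=\frac1{2\sqrt\pi}\int_0^\beta\Big(\sum_ia_ie^{-\mu X_i}\Big)^2\mu^{-3/2}\Big(1-\frac\mu\beta\Big)^{(D-1)/2}d\mu.$$
The weight is at least $c\beta^{-3/2}$ on $(0,\beta/2)$.

The unweighted integral of the square over $(0,\infty)$ equals $a^T\Gamma a$, where $\Gamma_{ij}=1/(X_i+X_j)$. Cauchy's determinant formula gives $(\Gamma^{-1})_{ii}=2X_i\Pi_i^2$. So $\operatorname{tr}\Gamma^{-1}$ is moderate, and $a^T\Gamma a\ge r^{Ck}|a|^2$. The part of this integral beyond $\beta/2$ is a negligible multiple of $|a|^2$.

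Hence $H$ has $n-1$ eigenvalues at most $-r^{Ck}$. Its largest eigenvalue is at least $H_{00}\ge\sqrt{2X_0}\ge c$, by Jensen's inequality. ∎

### D. Transport along Rays

Fix $r_0>0$, $\kappa\in(0,1/2]$, $t_0\in(0,1)$, and a bounded convex open set $U\subset\mathbb C$ containing $[0,1]$. Constants may depend on these choices. Given $z_0$, let $B=B(z_0,r_0)$, and let $Q$ be the open axis-parallel cube with center $z_0$ and circumradius $\kappa r_0$.

Call $z_0$ *admissible* for $u$ if $|z_0|$ is moderate, $u$ is continuous on $\bar Q/t$ for $t\in[t_0,1]$, and there is a positive $w\in C^2(\bar B)$ of moderate $C^2$ norm for which
$$\Phi_t(z)=tz+(1-t)\,w(z)\nabla w(z)$$
satisfies the following for all $z\in\bar B$.

**(T1)** The quantities $|\nabla w(z)|-1$ and $t\,u(\Phi_t(z)/t)-w(z)$, for $t\in[t_0,1]$, are negligible.

**(T2)** For $t\in U$,
$$|\operatorname{Re}\Phi_t(z)-z_0|\ge2\kappa|z-z_0|-r,\qquad|\operatorname{Im}\Phi_t(z)|\le\kappa|z-z_0|+r.$$

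To verify (T1) we will use $\Phi_t(z)/t=z+\alpha\nabla w(z)$, where $\alpha=(1-t)w(z)/t$. Whenever $\alpha\le\rho$, inequality (3) gives
$$|t\,u(\Phi_t(z)/t)-w(z)|\le C\rho\delta. \tag{5}$$

**Proposition 1.** *Let points $\zeta_{\mathbf i}\in\mathbb R^D$ be indexed by a boundary format of side $K$ with a moderate number of entries. Suppose that each $\zeta_{\mathbf i}$ is within $Dr$ of a point admissible for $u$, with cube $Q_{\mathbf i}$. Suppose also that $\mathcal H=(\Psi(|\zeta_{\mathbf i}|^2))$ satisfies $\nu(\mathcal H)\ge r^{Ck}$. Then, for some $t\in[t_0,1]$, the tensor*
$$\mathcal B_{\mathbf i}(t)=\int_{Q_{\mathbf i}}t\,u(y/t)\,G(y-\zeta_{\mathbf i})\,dy$$
*is at Frobenius distance at least $r^{C'k}$ from every tensor of slice rank at most $K/2$.*

*Proof.* For each index, use its ball $B$ and function $w$ to define the entire function
$$\mathcal A_{\mathbf i}(t)=\int_Bw(z)\,G(\Phi_t(z)-\zeta_{\mathbf i})\,\det\nabla\Phi_t(z)\,dz.$$

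*Size.* Put $\xi=|\operatorname{Re}\Phi_t(z)-\zeta_{\mathbf i}|$. By (T2), $|\operatorname{Im}\Phi_t(z)|\le\xi/2+Cr$ for $t\in U$, so $|\operatorname{Im}\Phi_t(z)|^2-\xi^2\le Cr^2$. The Gaussian is therefore at most $\beta^{D/2}e^{Ck}$ in modulus. Hence $\|\mathcal A(t)\|_F$ is moderate on $U$.

*Values at real $t$.* For $t\in[0,1]$, (T2) shows that $\Phi_t(\partial B)$ avoids $Q$. Since $\Phi_1$ is the identity, $\Phi_t$ has Brouwer degree one at every point of $Q$. The degree formula [20] gives
$$\int_BF(\Phi_t(z))\det\nabla\Phi_t(z)\,dz=\int_QF(y)\,dy \tag{6}$$
for $F$ bounded and continuous on $Q$ and zero elsewhere. The formula is standard for compact support in $Q$ and extends by bounded convergence. Injectivity of $\Phi_t$ is not needed.

For real $y\notin Q$, the value $G(y-\zeta_{\mathbf i})$ is negligible. Thus (T1) and (6) show that $\mathcal A(t)-\mathcal B(t)$ is negligible for $t\in[t_0,1]$.

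At $t=0$, the difference $|\Phi_0|-w=w(|\nabla w|-1)$ is negligible, and so is $\int_{\mathbb R^D\setminus Q}|y|\,G(y-\zeta_{\mathbf i})\,dy$. By (6) again, $\mathcal A(0)-\mathcal H$ is negligible.

*Extrapolation.* Let $\tilde{\mathcal A}(t)=\mathcal A(t)-\mathcal A(0)+\mathcal H$ and $g(t)=\log\nu(\tilde{\mathcal A}(t))$. This function is subharmonic. It satisfies $g\le Ck\log(1/r)$ on $U$ and $g(0)\ge-Ck\log(1/r)$. The two-constants theorem [21] gives
$$g(0)\le\omega\max_{[t_0,1]}g+(1-\omega)\sup_Ug,$$
where $\omega>0$ is the harmonic measure of $[t_0,1]$ in $U\setminus[t_0,1]$, seen from $0$. So $\nu(\tilde{\mathcal A}(t))\ge r^{Ck}$ for some $t\in[t_0,1]$.

By Lemma 2, $\tilde{\mathcal A}(t)$ is at distance at least $r^{Ck}$ from the tensors of slice rank at most $K/2$. It differs negligibly from $\mathcal B(t)$. ∎

### E. Proof of the Lower Bound in Theorem 1

We may assume $\tau\le1$. Suppose that no constant works. Then for each $j\ge1$ there are $Z_j$, an $\eta_j$-distance $u_j$, and $s_j$ of slice rank at most $R_j$, with
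$$\eta_j=e^{-jR_j},\qquad\|s_j-u_j\|_{L^1}\le\eta_j.$$
We translate freely, since translations preserve slice rank.

*Step 1: a limit function.* Let $z_j^*$ be a point of $Z_j$ of largest norm, and write $z_j^*=|z_j^*|e_j$ with $|e_j|=1$. Then $Z_j\subset\bar B(z_j^*-e_j,1)$. Move the origin to $z_j^*+\tau e_j/4$, and put $\rho=\tau/32$. The ball $B(0,8\rho)$ lies in the outer band, and on it
$$\phi_j(z):=|z+(1+\tau/4)e_j|-1\ \le\ d_{Z_j}(z)\ \le\ \tau/2.$$
The first inequality is an equality at $0$.

Take $w_j$ from Lemma 1(c). Along a subsequence, $\phi_j\to\phi$ and $w_j\to w_\infty$ in $C^1(\bar B(0,\rho))$, where $w_\infty\in C^{1,1}$ and $|\nabla w_\infty|=1$. By Lemma 1(b), $w_\infty\ge\phi>0$, with $w_\infty(0)=\phi(0)$.

*Step 2: a base point.* Put $W=w_\infty^2/2$. The Hessian of $\phi^2/2$ at $0$ is positive definite. So for some $\kappa\in(0,1/4]$, on a small closed ball about $0$,
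$$W(z)-W(0)-\langle\nabla W(0),z\rangle\ge10\kappa|z|^2.$$
Let $V=W-5\kappa|z|^2$. For every $\xi$ near $\nabla W(0)$, the function $V-\langle\xi,\cdot\rangle$ attains its minimum over this ball at an interior point. The Lipschitz map $\nabla V$ sends these minimizers onto a neighborhood of $\nabla W(0)$, so they do not form a null set.

By Rademacher's theorem, $\nabla V$ is differentiable at one of them, $z_0$, and its derivative there is nonnegative as a quadratic form. Hence there is $r_0>0$ such that $\bar B(z_0,r_0)\subset B(0,\rho)$ and
$$\langle\nabla W(z)-\nabla W(z_0),z-z_0\rangle\ge4\kappa|z-z_0|^2\qquad\text{on }\bar B(z_0,r_0). \tag{7}$$
Translate once more, by a fixed vector, so that $z_0=\nabla W(z_0)$. Then $|z_0|=w_\infty(z_0)>0$.

*Step 3: admissibility.* Let $\Phi_t^\infty(z)=tz+(1-t)\nabla W(z)$. By (7), $|\Phi^\infty_t(z)-z_0|\ge4\kappa|z-z_0|$ for $t\in[0,1]$. Also,
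$$|\partial_t\Phi_t^\infty(z)|=|z-\nabla W(z)|\le C|z-z_0|.$$
So $\Phi^\infty$ satisfies (T2), without the terms $r$, on a thin convex neighborhood $U$ of $[0,1]$. Choose $t_0$ so close to $1$ that $(1-t)w_j/t\le\rho$ and $\bar Q/t\subset B$ for $t\in[t_0,1]$ and all large $j$.

None of these choices depends on $r$. Now fix a small $r$, take $j$ large, and put $k=2R_j$. Since $w_j\nabla w_j\to\nabla W$ uniformly, (T2) holds for $w_j$. If $j\ge8/r^2$, then $\eta_j^{1/4}\le e^{-\beta}$, so Lemma 1(c) and (5) give (T1). Thus $z_0$ is admissible for $u_j$.

*Step 4: the contradiction.* Use the boundary format of order $D$ and side $k$. Its last side is $n=(D-1)(k-1)+1\le Dk$, and indices start at $0$. Let the $d$-th coordinate of $\zeta_{\mathbf i}$ be $\pm(z_{0,d}^2+i_d/\beta)^{1/2}$, with the sign of $z_{0,d}$, or $+$ if $z_{0,d}=0$. Then $|\zeta_{\mathbf i}-z_0|\le Dr$ and
$$\mathcal H_{\mathbf i}=\Psi\big(|z_0|^2+(i_1+\dots+i_D)/\beta\big).$$

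Put $X_i=|z_0|^2/2+i/\beta$ for $0\le i<n$. Since $n-1\ge k/2$,
$$\Pi_i\le\frac{(C\beta)^{n-1}}{i!\,(n-1-i)!}\le(C/r^2)^{Dk},$$
so Lemma 3 applies to $H=(\Psi(X_i+X_l))_{i,l}$.

The tensor $\mathcal H$ is obtained by applying $H$ in the last mode to
$$\mathcal M_{\mathbf i}=\mathbf 1[i_D=i_1+\dots+i_{D-1}].$$
This is the multiplication tensor for $D-1$ polynomials of degree below $k$. A product of nonzero polynomials is nonzero, so $\operatorname{Det}\mathcal M$ is a nonzero integer. Therefore $\nu(\mathcal H)\ge|\det H|^{1/n}\ge r^{Ck}$.

By Proposition 1, some $\mathcal B(t)$ is at distance at least $r^{C'k}$ from the tensors of slice rank at most $R_j$. Replacing $u_j$ by $s_j$ in its definition changes it negligibly. The result has slice rank at most $R_j$, because $Q$, $G$ and the grid $(\zeta_{\mathbf i})$ are all products over the coordinates. This is a contradiction. ∎

### F. Proof of the Lower Bound in Theorem 2

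Let $u$ be the $\eta$-distance. Fix a small $r$ depending only on $D$, and put
$$k=\lfloor r^2\log(1/\eta)/4\rfloor,$$
so that $\delta=\eta^{1/4}\le e^{-\beta}$. Choose $\eta_0$ so that $k\ge8$. For $\tau$ below any fixed $\tau_0$, the claim follows from Theorem 1 on the band of width $1$. We therefore assume that $\tau$ is large in terms of $D$ and $r$.

*Step 1: one range of scales.* Put
$$b=\min\{k,(\log\tau)/50\},\qquad K=\lceil bk\rceil,\qquad X_i=e^{i/k}\quad(0\le i<K),$$
and let $\zeta_{ij}=(\sqrt{X_i},\sqrt{X_j},0,\dots,0)$. Then $X_i\le e^b$, $K\le k^2$, and
$$\log\Pi_i\le2\sum_{l\ge1}\log\coth\frac l{2k}\le2k\int_0^\infty\log\coth\frac x2\,dx=Ck.$$
By Lemma 3, the matrix $\mathcal H=(\Psi(|\zeta_{ij}|^2))$ satisfies $\nu(\mathcal H)\ge r^{Ck}$.

For $\theta\in[\tau^{1/2},\tau^{3/4}]$, let $u_\theta(z)=u(\theta z)/\theta$. We claim that each $z_0=\zeta_{ij}$ is admissible for $u_\theta$, with
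$$r_0=1/32,\qquad\kappa=1/2,\qquad t_0=0.99,\qquad U=\{|t|<2\}.$$
Take $w$ from Lemma 1(c), centered at $z_0$ with $\rho=|z_0|/16\ge2r_0$. Put $\epsilon=\delta+1/\theta$. Lemma 1(b) and the bound $|d_Z(z)-|z||\le1$ give $\big|w(z)-|z|\big|\le C\rho\epsilon$ on $\bar B(z_0,\rho)$.

Both $w$ and $|z|$ have Hessian at most $C/\rho$ there. Taylor's formula with step $\rho\sqrt\epsilon/2$ gives $\big|\nabla w-z/|z|\big|\le C\sqrt\epsilon$ on $\bar B(z_0,\rho/2)$. Consequently, on this ball,
$$|w\nabla w-z|\le Ce^{b/2}\sqrt\epsilon\le C\big(e^{(k-\beta)/2}+\tau^{1/100-1/4}\big)\le r/3.$$
Thus $|\Phi_t(z)-z|\le r$ for $t\in U$, which gives (T2). Since $w\le32\rho$ and $\rho$ is moderate, Lemma 1(c) and (5) give (T1). This proves the claim.

Proposition 1 now provides a scale $\theta'=\theta/t\in[\theta,\theta/0.99]$ at which the matrix
$$\mathcal B_{ij}=\frac1{\theta'}\int_{Q_{ij}}u(\theta'y)\,G(y-\zeta_{ij})\,dy \tag{8}$$
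is at Frobenius distance at least $r^{C'k}$ from the matrices of rank at most $K/2$. It therefore has at least $K/2$ singular values of size at least $e^{-C_1k}$. From here on $r$ is fixed, so $C_1$ depends only on $D$.

*Step 2: adding the ranges.* Let $C_2$ be large and put $J=1+\lfloor\log\tau/(4C_2k)\rfloor$. Apply Step 1 with $\theta=\tau^{1/2}e^{C_2ka}$ for $0\le a<J$, and call the resulting scales $\theta_a$.

Write $z=(x,y)\in\mathbb R\times\mathbb R^{D-1}$. At scale $\theta_a$, formula (8) reads
$$\mathcal B_{ij}=\theta_a^{-1}\iint u(x,y)f_{a,i}(x)g_{a,j}(y)\,dx\,dy.$$
Here $f_{a,i}$ and $g_{a,j}$ are nonnegative and have mass at most one. Their supports lie in $2\le x\le2\theta_ae^{b/2}$ and $|y|\le2\theta_ae^{b/2}$, respectively.

The function $u$ is $2$-Lipschitz on the convex set $\{x\ge2,\ |z|\le\tau/2\}$. On that set, the mixed difference
$$\Delta(x,y)=u(x,y)-u(2,y)-u(x,0)+u(2,0)$$
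has mode-1 rank at most $R$ and satisfies $|\Delta|\le4\min\{x,|y|\}$. Hence the block matrix
$$S_{(a,i),(a',j)}=(\theta_a\theta_{a'})^{-1/2}\iint\Delta(x,y)f_{a,i}(x)g_{a',j}(y)\,dx\,dy$$
has rank at most $R$.

Each diagonal block differs from (8) by a matrix of rank at most two. It therefore has at least $K/2-2\ge K/4$ singular values of size at least $e^{-C_1k}$.

The block $(a,a')$ with $a\ne a'$ has operator norm at most $CKe^{b/2}e^{-C_2k|a-a'|/2}$. For large $C_2$, summing this geometric series shows that the whole off-diagonal part has norm less than $e^{-C_1k}$. Weyl's inequality gives
$$R\ge JK/4\ge Jbk/4.$$
In both cases of the definition of $b$ we have $Jb\ge c\log\tau$. Since $k\ge c\log(1/\eta)$, the theorem follows. ∎

### G. Proof of the Lower Bound in Corollary 1

Apply Theorem 1 on $N_{\tau/2}(Z)$ with $u=s$. Some point of this band has $\big||\nabla s|-1\big|\ge2\epsilon$, where $\epsilon=e^{-CR}$. On the ball of radius $\min\{\tau/2,\epsilon/L\}$ about that point, the residual is at least $\epsilon$. This ball lies in $\{d_Z<\tau\}$, and $\big||\nabla s|^2-1\big|\ge\big||\nabla s|-1\big|$. The loss is therefore at least $c\,\epsilon^{D+1}L^{-D}$. ∎
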